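\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{theom}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prp}{Proposition}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\SSS}{{\mathbb S}}
\newcommand{\XX}{{\mathbb X}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1:}}
\newcommand{\fin}{\hfill$\Box$\par\medskip}

\begin{document}

\title{The sharp H\"older threshold for a Lyapunov feedback\\ on an ensemble of half-spin systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The impulse-train and Lyapunov feedback of Beauchard, Pereira da Silva and Rouchon drive a continuum of Bloch equations uniformly to the south pole, when the initial profile is close to the pole in $H^1$. We determine the H\"older spaces that can replace $H^1$ in this result. For every period and all positive gains, the threshold is the exponent $1/2$. If $\alpha>1/2$, every profile close enough to the pole in $C^\alpha$ is stabilized, even when its Lyapunov function is infinite. In contrast, there are smooth profiles, arbitrarily close to the pole in $C^{1/2}$, whose uniform distance to the pole has lower limit at least $\sqrt2$ in large time. They come from fast oscillations that make the feedback turn the whole ensemble around the sphere. In the Sobolev scale $H^s$, local stabilization by this feedback holds for $s>3/4$ and fails for $s\le1/2$; the remaining exponents are left open.
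\end{abstract}

\section{Introduction}

\subsection{Feedback for ensembles with continuous spectra}

A continuum of Bloch equations sharing one control is a basic model of a bilinear system with continuous spectrum. Its controllability is studied in \cite{LK} through Lie brackets and polynomial approximation, and in \cite{BCR} through functional analysis and impulsive controls.

In \cite{BPR}, a periodic train of $\pi$-pulses is combined with a feedback that decreases an $H^1$ Lyapunov function. Profiles that are close to the south pole in $H^1$ are shown to converge to it weakly in $H^1$, hence uniformly. The same article exhibits non trivial invariant solutions, far from the pole, which rule out global convergence. The design is extended in \cite{BPR2} to targets contained in an open hemisphere (north or south), again in an $H^1$-neighborhood. In \cite{MPR} the impulses are replaced by smooth bounded controls, for approximate steering. Finite and countable ensembles are treated in \cite{CG}.

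The stabilization problem of \cite{BPR} asks for uniform convergence and leaves the space of initial profiles to be determined. The answer given there assumes that a derivative is small, although the conclusion involves no derivative. As far as we know, neither a convergence result for this feedback below $H^1$ nor a non convergent profile uniformly close to the pole is available. This article provides both, and they meet exactly in the H\"older scale.

\subsection{The studied model}

A \emph{profile} is a map $M=(x,y,z)$ from a bounded interval $I$ of Larmor frequencies to the sphere $\SSS^2$. It evolves according to
$$\dot M=(\tilde u(t)e_1+\tilde v(t)e_2+\omega e_3)\times M .$$
Dots and primes denote derivatives in $t$ and $\omega$. A $\pi$-pulse about $e_1$ is applied at each positive multiple of $T>0$. Put
$$t_n=2nT,\quad \sigma(t)={\rm dist}(t,2T\mathbb Z),\quad \varsigma=\dot\sigma,\quad \phi(t)=e^{-i\omega\sigma(t)},\quad Z=x+iy .$$
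In the frame that follows the pulses and the free precession, the closed loop system of \cite{BPR} is
\begin{gather}
\dot Z=\Omega\,\phi\, z,\qquad \dot z=-\Re\big(\Omega\,\phi\,\bar Z\big),\label{dyn}\\
\Omega(t)=K_p\int_I\big\{i\sigma\,(Zz'-Z'z)+GZ\big\}e^{i\omega\sigma}\,d\omega,\label{law}
\end{gather}
with gains $K_p,G>0$. This frame agrees with the original one just after each time $t_n$. An affine change of $\omega$ and a rescaling of time only modify the positive constants $T,K_p,G$, so we take $I=[-1,1]$. These three constants are arbitrary and fixed throughout.

For $M^0\in H^1(I,\SSS^2)$ there is a unique global solution \cite[Proposition 1]{BPR}, and
\begin{equation}\label{lyap}
\frac{d\mathcal L}{dt}=-\frac{|\Omega|^2}{K_p},\qquad \mathcal L=\int_I\Big\{\tfrac12|M'|^2+G(1+z)\Big\}d\omega .
\end{equation}

\subsection{Outline}

We address the following question.

\medskip
{\bf Regularity Threshold Problem.} For which $\alpha\in[0,1]$ is there a $C^\alpha$-neighborhood of $-e_3$ in which every smooth profile is driven uniformly to $-e_3$ by \eqref{dyn}--\eqref{law}?
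\medskip

The answer is: exactly for $\alpha>1/2$. Section~\ref{s:spaces} introduces the spaces and the linear estimate that replace the Lyapunov function. Section~\ref{s:main} contains the two main results. Theorem~\ref{T1} gives stabilization for $\alpha>1/2$, without any smoothness assumption beyond $C^\alpha$. Theorem~\ref{T2} gives smooth counterexamples at $\alpha=1/2$. Section~\ref{s:concl} lists what remains open, and the technical estimates are proved in the appendices.

We write $[k]=1+|k|$. The notation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $T,K_p,G$ and the exponents involved, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\section{Low regularity approach}\label{s:spaces}

\subsection{Heuristics}

This subsection is not used in the proofs. The feedback depends on $M'$ only through $M\times M'$, which measures the area swept by the curve $M$. Such an area is continuous in $C^\alpha$ for $\alpha>1/2$, by Young's theorem \cite{Young}. At the exponent $1/2$, a small oscillation can sweep a large area. This phenomenon is classical for highly oscillatory controls \cite{SL} and is the starting point of rough path theory \cite{Lyons}.

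Here the oscillation takes place in $\omega$. The feedback reads its area as an additional spin of arbitrary length, coupled to the control much as in radiation damping \cite{BP}. We choose this spin so that the ensemble performs whole turns during one period. A winding obstruction, of the type known in attitude control \cite{BB}, then applies inside an arbitrarily small neighborhood.

Above $1/2$, continuity of the area only controls bounded time intervals, and \eqref{lyap} gives nothing when $\mathcal L=\infty$. We show instead that the linearized loop damps the Legendre modes of $Z'$ essentially one at a time, and we follow the motion of each mode on the whole half-line.

\subsection{The state space}

Let $P_k$ be the Legendre polynomials, $p_k=\sqrt{k+1/2}\,P_k$, and let $\cP_n$ be the space of polynomials of degree at most $n$. Put $q_0=1$ and $q_k=\int_{-1}^\omega p_{k-1}$ for $k\ge1$, so that
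\begin{equation}\label{qk}
q_k=\frac{P_k-P_{k-2}}{\sqrt{4k-2}},\qquad k\ge2 .
\end{equation}
Stieltjes' bound $\|P_k-P_{k-2}\|_{L^\infty}\lesssim k^{-1/2}$ \cite[\S7.33]{Szego} gives $\|q_k\|_{L^\infty}\lesssim 1/[k]$. Hence, for $0<r<1/2$, the Hilbert space
$$\cK_r=\Big\{f=\sum_{k\ge0}f_kq_k\ :\ \|f\|_r^2:=\sum_k[k]^{-2r}|f_k|^2<\infty\Big\}$$
embeds in $C^0(I)$. The coefficients are $f_0=f(-1)$ and $f_k=\int_I f'p_{k-1}$, understood after an integration by parts. Since $\sum|f_k|^2\asymp\|f\|_{H^1}^2$, the embedding $H^1\subset\cK_r$ is dense and compact. Define
$$\cI(f,g)(\omega)=\int_{-1}^\omega fg',\qquad \cI(q_k,q_l)=\sum_mc_{klm}\,q_m .$$
The next result is proved in Appendix~\ref{a:space}.

\begin{prp}\label{P:space}
Let $0<r<1/2$. The spaces $C^\alpha$ with $\alpha>1-r$, and $H^s$ with $s>1-r/2$, embed continuously in $\cK_r$. Moreover,
\begin{equation}\label{abs}
\sum_m[m]^{-2r}\Big(\sum_{k,l}|c_{klm}|\,|f_k|\,|g_l|\Big)^2\lesssim\|f\|_r^2\,\|g\|_r^2 .
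\end{equation}
\end{prp}

Thus $\cI$ extends continuously to $\cK_r\times\cK_r$, and so does the product
\begin{equation}\label{prod}
fg=f_0g_0+\cI(f,g)+\cI(g,f).
\end{equation}
Writing $Zz'-Z'z=(\cI(Z,z)-\cI(z,Z))'$ and integrating by parts, we extend \eqref{law} continuously to $\cK_r$. The closed loop system is then an ordinary differential equation in $\cK_r$ with a polynomial right hand side. It has unique maximal solutions and preserves $|M|=1$.

\subsection{The space of trajectories}

We use two types of locally absolutely continuous functions $g:[0,\infty)\to\CC$:
\begin{itemize}
\item type I: $\dot g\in L^1$, with cost $|g(0)|+\|\dot g\|_{L^1}$;
\item type II: $g\in H^1_0(0,\infty)$, with cost $(\|g\|_{L^2}\|\dot g\|_{L^2})^{1/2}$.
\end{itemize}
In both cases $\|g\|_{L^\infty}$ is at most $\sqrt2$ times the cost. Let $\cV$ be the Banach space of countable sums of such functions with finite total cost, normed by the infimum of the total cost. It plays the role of the atomic space $U^2$ used for dispersive equations \cite{KT}. The following lemma is proved in Appendix~\ref{a:time}.

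\begin{lm}\label{L:time}
Let $f,g\in\cV$.
\begin{enumerate}
\item[(i)] $f$ has a limit at $+\infty$, and $\sum_n({\rm osc}_{[t_n,t_{n+1}]}f)^2\lesssim\|f\|_\cV^2$.
\item[(ii)] $\|fg\|_\cV\lesssim\|f\|_\cV\|g\|_\cV$. If $g\in C^1$, the same bound holds for $t\mapsto\int_0^tf\dot g$.
\item[(iii)] Let $0<\lambda\le1$, $b\in\ell^2$, $u_0=0$, and
$$y_n=f(t_n)-u_n,\qquad u_{n+1}=u_n+\lambda y_n+\sqrt\lambda\,b_n .$$
The piecewise affine function $\hat u$ with $\hat u(t_n)=u_n$ satisfies, uniformly in $\lambda$,
$$\|\hat u\|_\cV+\sqrt\lambda\,\|y\|_{\ell^2}\lesssim\|f\|_\cV+\|b\|_{\ell^2}.$$
\end{enumerate}
\end{lm}

Trajectories will belong to the Banach space
$$\XX=\Big\{f=\sum_kf_k(t)q_k\ :\ \|f\|_\XX^2:=\sum_k[k]^{-2r}\|f_k\|_\cV^2<\infty\Big\},$$
which embeds in the bounded continuous maps $[0,\infty)\to\cK_r$. Because \eqref{abs} holds with absolute values, it combines with \eqref{prod} and Lemma~\ref{L:time}(ii) to give
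\begin{equation}\label{bil}
\|\cI(f,g)\|_\XX\lesssim\|f\|_\XX\|g\|_\XX,\qquad \Big\|\int_0^tf\dot g\Big\|_\XX\lesssim\|f\|_\XX\|g\|_\XX .
\end{equation}
In the second bound, $g$ is also assumed to be $C^1$ with values in $\cK_r$.

A matrix is called \emph{almost diagonal} if its $(k,l)$ entry is $O([k-l]^{-a})$ for every $a$. Such matrices are stable under products, and they act boundedly on the coefficient sequences of $\cK_r$ and of $\XX$.

\subsection{The linearized closed loop}

Let $H=H^1(I,\CC)$, with scalar product $\langle f,g\rangle=\int_I(f'\bar g'+Gf\bar g)$ and norm $\|\cdot\|$. The linearization of \eqref{dyn}--\eqref{law} at $-e_3$ is $\dot Z=-K(t)Z$, where
$$K(t)f=K_p\langle f,\phi(t)\rangle\,\phi(t).$$
After an integration by parts, $K(t)$ is bounded from $C^0$ to $H$. The following estimate, global in time, is the core of the stabilization proof. It is established in Appendix~\ref{a:lin}.

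\begin{prp}\label{P:lin}
Let $0<r<1/2$ and $f\in\XX$. The solution $u=\cT f$ of
$$\dot u=K(t)(f-u),\qquad u(0)=0,$$
satisfies $\|u\|_\XX\lesssim\|f\|_\XX$, and $f(t)-u(t)\to0$ in $\cK_r$ as $t\to\infty$.
\end{prp}

By \eqref{qk}, $q_k$ is orthogonal to $\cP_{k-3}$ in $H$. The Gram matrix $\Gamma=(\langle q_k,q_l\rangle)$ is therefore banded. It is bounded and coercive on $\ell^2$, so a Neumann series shows that $\Gamma^{-1}$ is almost diagonal. The operator $B$ defined by
$$\langle Bg,\psi\rangle=\int_Ig'\bar\psi',\qquad\psi\in H,$$
has matrix $\Gamma^{-1}{\rm diag}(0,1,1,\dots)$ in the basis $(q_k)$. Hence it is bounded on $\cK_r$ and on $\XX$.

\section{Main Results}\label{s:main}

\subsection{Local stabilization above the exponent $1/2$}

\begin{theom}\label{T1}
Let $0<r<1/2$. There exist $\delta,C>0$ such that, for every profile $M^0$ with $\|M^0+e_3\|_r<\delta$, the solution of \eqref{dyn}--\eqref{law} is global and satisfies
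$$\sup_{t\ge0}\|M(t)+e_3\|_r\le C\|M^0+e_3\|_r,\qquad\lim_{t\to\infty}\|M(t)+e_3\|_r=0 .$$
In particular, for each $\alpha>1/2$ and each $s>3/4$, every profile close enough to $-e_3$ in $C^\alpha$, or in $H^s$, converges uniformly to $-e_3$.
\end{theom}

\noindent\textbf{Proof:} Put $\zeta=1+z$ and $\mathcal N(Z,\zeta)=B(\cI(Z,\zeta)-\cI(\zeta,Z))$. Since $Zz'-Z'z=Z'+Z\zeta'-\zeta Z'$, the law \eqref{law} reads
$$\Omega\phi=K(t)\big(Z+\mathcal N(Z,\zeta)\big).$$
We look for $f,Z,\zeta\in\XX$, with $\zeta$ real, such that, with $u=\cT f$,
\begin{equation}\label{fix}
Z+u=Z^0+\int_0^t\zeta\dot u,\qquad
\zeta=\zeta^0-\Re\int_0^t\bar Z\dot u,\qquad
f=Z^0+\int_0^t\zeta\dot u+\mathcal N(Z,\zeta).
\end{equation}
In the unknown $w=(Z+u,\zeta,f)$, this has the form $w=w^0+Q(w,w)$, where $w^0=(Z^0,\zeta^0,Z^0)$. By \eqref{bil} and Proposition~\ref{P:lin}, $Q$ is a bounded real bilinear map. For small $\delta$, the contraction principle gives a solution with $\|w\|_{\XX^3}\le2\|w^0\|_{\XX^3}\lesssim\|M^0+e_3\|_r$.

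From \eqref{fix}, $f-u=Z+\mathcal N(Z,\zeta)$, so $\dot u=\Omega\phi$. The first two equations of \eqref{fix} are then the integral form of \eqref{dyn}. This proves global existence and the uniform bound.

By Proposition~\ref{P:lin}, $Z+\mathcal N(Z,\zeta)\to0$ in $\cK_r$. Since $\|\mathcal N(Z,\zeta)\|_r\lesssim\delta\|Z\|_r$, we get $Z\to0$. The identity $2\zeta=|Z|^2+\zeta^2$ then gives $\zeta\to0$. The last statement follows from Proposition~\ref{P:space} with $r$ close to $1/2$.\fin

\subsection{Obstruction at the exponent $1/2$}

Let $\Sigma={\rm diag}(1,-1,1)$. A profile is \emph{symmetric} if $M(-\omega)=\Sigma M(\omega)$.

\begin{theom}\label{T2}
Let $E=C^{1/2}(I)$ or $E=H^{1/2}(I)\cap C^0(I)$. Let $M^\sharp$ be a smooth symmetric profile, for instance $M^\sharp=-e_3$. For every $\epsilon>0$ there is a $C^\infty$ profile at distance less than $\epsilon$ from $M^\sharp$ in $E$ whose solution of \eqref{dyn}--\eqref{law} satisfies
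\begin{equation}\label{bad}
\liminf_{t\to\infty}\ \max_{\omega\in I}z(t,\omega)\ge0,
\qquad\text{that is,}\qquad \liminf_{t\to\infty}\|M(t)+e_3\|_{L^\infty}\ge\sqrt2 .
\end{equation}
\end{theom}

With $M^\sharp=-e_3$, this excludes local stabilization by \eqref{law} in $C^\alpha$ for $\alpha\le1/2$ and in $H^s$ for $s\le1/2$. The closed loop commutes with rotations about $e_3$, so the theorem also applies to the quarter of the equator used in the simulations of \cite{BPR}.

We begin with an alternative, obtained by adding Theorem~\ref{T1} to the LaSalle argument of \cite{BPR}.

\begin{prp}\label{P:alt}
For $M^0\in H^1(I,\SSS^2)$, either \eqref{bad} holds or $M(t)\to-e_3$ in $\cK_{1/4}$.
\end{prp}

\noindent\textbf{Proof:} By \eqref{lyap}, $M$ is bounded in $H^1$ and $\Omega\in L^2$. Thus $M(t_n+t)-M(t_n)\to0$ in $H^1$, uniformly for $t\in[0,2T]$. If \eqref{bad} fails, a subsequence of $M(t_n)$ converges weakly in $H^1$ to a profile $(Z,z)$ with $z<0$ on $I$. The right hand side of \eqref{law} is weakly sequentially continuous on $H^1$, so $\Omega\in L^2$ implies
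$$\int_I\big\{(Zz'-Z'z)\bar\psi'+GZ\bar\psi\big\}d\omega=0$$
for $\psi=e^{-i\omega t}$, $0\le t\le T$. Differentiating in $t$, we get this identity for polynomials, hence for all $\psi\in H$. The choice $\psi=-Z/z$ gives
$$\int_I\Big\{\frac{|Zz'-Z'z|^2}{z^2}+G\frac{|Z|^2}{|z|}\Big\}d\omega=0,$$
so the limit is $-e_3$. The subsequence converges strongly in $\cK_{1/4}$. The system being $2T$-periodic, Theorem~\ref{T1} applies from some time $t_n$ on.\fin

Next we make $M^0\times M^{0\prime}$ an independent datum. Let $R(t,\omega)\in SO(3)$ be the propagator of \eqref{dyn}, so that $M=RM^0$. It is smooth in $\omega$. For $v\in\RR^3$ put $v^\flat=v_1+iv_2$. Since $i(Zz'-Z'z)=-(M\times M')^\flat$, the feedback is
\begin{equation}\label{ext}
\Omega=K_p\int_I e^{i\omega\sigma}\big(G\,RM^0-\sigma\,RM^0\times R'M^0\big)^\flat d\omega-K_p\,\sigma\int_Ie^{i\omega\sigma}(R\,d\cJ)^\flat
\end{equation}
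with $d\cJ=M^0\times M^{0\prime}\,d\omega$. The \emph{extended system} is \eqref{dyn}, \eqref{ext} with an arbitrary finite $\RR^3$-valued measure $\cJ$.

It is a differential equation for $R$ in $C^1(I,\RR^{3\times3})$, polynomial in $R$ and in the data $(M^0,\cJ)\in C^0\times(C^1)^*$. Its solutions are global, because
$$|\Omega|\le C(1+\|R'\|_{L^\infty}),\qquad\|R'(t)\|_{L^\infty}\le T\int_0^t|\Omega| .$$
Therefore $R$ and $\Omega$ depend continuously on the data, for the norm of $C^0\times(C^1)^*$, on bounded time intervals.

If $M^0$ and $\cJ$ are symmetric, then $\Omega$ is real on the subspace $\{R(-\omega)=\Sigma R(\omega)\Sigma\}$, and this subspace is invariant. In that case
$$R(t,0)={\rm Rot}_2(\theta(t)),\qquad\theta(t)=\int_0^t\Omega,$$
where ${\rm Rot}_j(\beta)$ is the rotation of angle $\beta$ about $e_j$. We use the symmetric measures
$$\cJ_V=M^\sharp\times M^{\sharp\prime}\,d\omega+V\delta_1+\Sigma V\delta_{-1},\qquad V\in\RR^3 .$$

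\begin{lm}\label{L:real}
For every $V\in\RR^3$ there are smooth symmetric profiles $M_\nu\to M^\sharp$ in $E$ such that $M_\nu\times M_\nu'\to\cJ_V$ in the norm of $(C^1)^*$.
\end{lm}

\noindent\textbf{Proof:} We create $V\delta_1$ by a modification supported in $[1/2,1]$. Reflecting this modification creates $\Sigma V\delta_{-1}$.

\step{First step} Suppose that a smooth profile equals a constant $p$ on an open interval, and let $\chi$ be a real test function supported there. We add $\pm\chi^2p$ to $M\times M'$. Put
$$w_\nu=\nu^{-1/2}\sum_{k=\nu+1}^{2\nu}2^{-k}e^{\pm i4^k\omega}.$$
Then $|w_\nu|\le\nu^{-1/2}2^{-\nu}$ and $|w_\nu'|\le2\nu^{-1/2}4^\nu$. Also $\|w_\nu\|_{C^{1/2}}\lesssim\nu^{-1/2}$, since $\sum_k2^{-k}\min(2,4^kh)\lesssim\sqrt h$. In a direct orthonormal frame with third vector $p$, replace the profile on this interval by $Z=\chi w_\nu$, $z=\sqrt{1-|Z|^2}$. The change tends to $0$ in $C^{1/2}$.

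The first two components of $M\times M'$ tend to $0$ in $(C^1)^*$, because $Zz'-Z'z=-Z'+O(\nu^{-3/2})$ and $Z\to0$ uniformly. The third one is
$$\Im(\bar ZZ')=\pm\chi^2\Big(1+\frac1\nu\sum_{k\ne l}2^{k-l}\cos\big((4^k-4^l)\omega\big)\Big).$$
It tends to $\pm\chi^2$ in $(C^1)^*$, since the $(k,l)$ term has a primitive of size $O(2^{-k-l})$.

\step{Second step} We treat $E=C^{1/2}$. Let $p=M^\sharp(1)$, let $V^\perp$ be the component of $V$ orthogonal to $p$, and let $p_h$ be the unit vector in the direction of $p+h^{3/4}V^\perp$. Then $V=a_1p+a_2p_h$ with $a_1,a_2=O(h^{-3/4})$.

Modify $M^\sharp$ smoothly inside $(1-5h,1)$, with derivative $O(h^{-1/4})$, so that it equals $p$ on $[1-4h,1-3h]$ and $p_h$ on $[1-2h,1-h]$. This changes the profile by $O(h^{1/4})$ in $H^1\subset C^{1/2}$, and $M\times M'$ by $O(h^{1/4})$ in $L^1$. Apply the first step on the two intervals with $\pm\int\chi^2=a_1$ and $\pm\int\chi^2=a_2$. The resulting measure differs from $V\delta_1$ by $O(h^{1/4})$ in $(C^1)^*$. Take $h$ small, then $\nu$ large.

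\step{Third step} We treat $E=H^{1/2}\cap C^0$. After a small change in $H^1$, we may assume $M^\sharp=p$ near $1$. The second step, applied to the constant profile $p$, gives a smooth curve $\gamma:[0,1]\to\SSS^2$ equal to $p$ near $0$, with $\|\gamma-p\|_{L^\infty}$ and $|\int\gamma\times\gamma'-V|$ as small as we wish.

Take $g$ smooth and non increasing, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$, and put
$$g_\nu(\omega)=\frac1\nu\sum_{k=\nu+1}^{2\nu}g\big(2^k(1-\omega)\big).$$
The $k$-th term is $O(2^{-k/2})$ in $L^2$ and $O(2^{k/2})$ in $H^1$, so $\|g_\nu\|_{H^{1/2}}=O(\nu^{-1/2})$ by interpolation. Replace $p$ by $\gamma\circ g_\nu$ near $1$. As $\gamma$ is Lipschitz, the change tends to $0$ in $H^{1/2}$. The added density $(\gamma\times\gamma')(g_\nu)g_\nu'$ is bounded in $L^1$, has integral $\int\gamma\times\gamma'$, and its support shrinks to $1$. It therefore tends to $(\int\gamma\times\gamma')\delta_1$ in $(C^1)^*$.\fin

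\begin{prp}\label{P:turn}
For every $\eta>0$ there are $V\in\RR^3$ and an integer $n\ge1$ such that the extended system with data $(M^\sharp,\cJ_V)$ satisfies
$$\theta(2T)=2\pi n,\qquad\|R(2T)-{\rm Id}\|_{C^1}<\eta .$$
\end{prp}

\noindent\textbf{Proof:} We work on $[0,2T]$. Constants may depend on $M^\sharp$ but not on $V$.

\step{First step} We reduce the problem to three scalar equations. Let $v=-2K_pR(t,1)V$, and define real functions by $X-iY=e^{i\sigma}v^\flat$ and $W=-v_3$. From \eqref{dyn}, \eqref{ext} and the symmetry,
\begin{equation}\label{ode}
\dot X=\varsigma Y-\Omega W,\qquad\dot Y=-\varsigma X,\qquad\dot W=\Omega X,\qquad\Omega=\sigma X+F,
\end{equation}
where $F$ is the right hand side of \eqref{law} for the profile $RM^\sharp$. The rotation $\tilde R={\rm Rot}_3(\omega\sigma)R$ has angular velocity $\varsigma\omega e_3+\Omega e_2$. Differentiating in $\omega$ gives $|\tilde R'|\le2T$ in operator norm, whatever $\Omega$ is. Hence $|R'|\le3T$ and $|F|\lesssim1$. For a large parameter $\mu$, we choose $V$ so that
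$$(X,Y,W)(0)=(0,\mu^{14},\mu^{10}).$$

\step{Second step} We bound the solution. Since $X^2+Y^2+W^2$ is constant, $|Y|\le2\mu^{14}$. As long as $\mu^{10}/2\le W\le2\mu^{10}$, we have $\dot X=-\sigma WX+O(\mu^{14})$. The tent function $\sigma$ satisfies
$$\int_{t-h}^t\sigma\ge\max\big(h^2/4,\ h\sigma(t)/2\big),\qquad0\le h\le t\le2T.$$
Duhamel's formula thus gives $|X|\lesssim\min(\mu^9,\mu^4/\sigma)$. Consequently,
\begin{equation}\label{est}
|\Omega|\lesssim\mu^4,\qquad|Y-\mu^{14}|\le\int|X|\lesssim\mu^4\log\mu,\qquad\int|\dot W|\lesssim\mu^8\log\mu .
\end{equation}
For large $\mu$ this gives $W=\mu^{10}(1+o(1))$, so all these bounds hold up to time $2T$.

\step{Third step} We show that $\theta(2T)\to+\infty$ with $\mu$. We have $\Omega=(\varsigma Y-\dot X)/W$, and
$$\int_0^t\frac{\dot X}W=\frac{X(t)}{W(t)}+\int_0^t\frac{X\dot W}{W^2}=O(1/\mu).$$
With \eqref{est}, this yields $\theta(t)=\mu^{14}\int_0^t\varsigma/W+o(1)$. In particular $\theta(T)\sim T\mu^4$, so $\int_0^T\Omega^2\gtrsim\mu^8$. Since $\varsigma=\dot\sigma$ and $\sigma(0)=\sigma(2T)=0$, an integration by parts gives
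$$\theta(2T)=\mu^{14}\int_0^{2T}\frac{\sigma\dot W}{W^2}+o(1)=\mu^{14}\int_0^{2T}\frac{\Omega(\Omega-F)}{W^2}+o(1)\gtrsim\mu^2 .$$
By continuity in $\mu$, the angle $\theta(2T)$ is a positive multiple of $2\pi$ for arbitrarily large values of $\mu$.

\step{Fourth step} We show that all the spins turn together. From \eqref{ode},
$$\frac d{dt}\big(e^{i\theta}(W+iX)\big)=i\varsigma Ye^{i\theta},$$
so $|\int_0^t\varsigma e^{i\theta}|\lesssim\mu^{-4}$. The rotation $Q={\rm Rot}_2(-\theta)\tilde R$ solves $\dot Q=\omega\dot\Lambda Q$, where $\Lambda(t)$ is the matrix of the vector product by $\int_0^t\varsigma\,{\rm Rot}_2(-\theta)e_3$. Thus $|\dot\Lambda|\le1$ and $|\Lambda|\lesssim\mu^{-4}$. Integrating by parts,
$$Q(t)-{\rm Id}=\omega\Lambda(t)Q(t)-\omega^2\int_0^t\Lambda\dot\Lambda Q .$$
As $|Q'|\le2T$, we get $\|Q-{\rm Id}\|_{C^1}\lesssim\mu^{-4}$. For the values of $\mu$ found in the third step, $R(2T)=Q(2T)$.\fin

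\noindent\textbf{Proof of Theorem~\ref{T2}:} Combine Proposition~\ref{P:turn}, Lemma~\ref{L:real} and the continuous dependence of the extended system. We obtain a smooth symmetric profile $M^0$, with $\|M^0-M^\sharp\|_E<\epsilon/2$, for which the true system \eqref{dyn}--\eqref{law} satisfies
$$R(2T)=e^L,\qquad\theta(2T)=2\pi n+\beta,\qquad n\ge1,\quad|\beta|<1 .$$
Here $L$ is the principal logarithm. It is smooth, skew-symmetric and as small as we wish in $C^1$, and $L(-\omega)=\Sigma L(\omega)\Sigma$. Multiplication by $C^1$ functions is continuous on $E$. We may thus assume that the smooth symmetric profiles
$$M^s=e^{sL}M^0,\qquad0\le s\le1,$$
all lie within $\epsilon$ of $M^\sharp$. At $\omega=0$, $M^s={\rm Rot}_2(s\beta)M^0$ lies in the plane $(e_1,e_3)$.

Suppose that \eqref{bad} fails for each $M^s$. By Proposition~\ref{P:alt}, each of these solutions tends to $-e_3$ in $\cK_{1/4}$. Its angle $\theta_s(t)$ therefore has a limit $\Theta(s)$, and
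\begin{equation}\label{wind}
{\rm Rot}_2\big(\Theta(s)+s\beta\big)M^0(0)=-e_3 .
\end{equation}

The function $\Theta$ is continuous. Indeed, given $s_0$, choose $t_m$ such that the solution issued from $M^{s_0}$ is very close to $-e_3$ in $\cK_{1/4}$ at time $t_m$. The same holds for $s$ near $s_0$. The uniform bound of Theorem~\ref{T1} then makes $|\Theta(s)-\theta_s(t_m)|$ uniformly small, while $\theta_s(t_m)$ is continuous in $s$.

By \eqref{wind}, $\Theta(s)+s\beta$ is therefore constant, and $\Theta(0)=\Theta(1)+\beta$. But $M^1$ is the state reached from $M^0$ after one period, so $\Theta(0)=2\pi n+\beta+\Theta(1)$. This contradicts $n\ge1$.\fin

\section{Conclusion}\label{s:concl}

For the feedback of \cite{BPR}, smallness in $H^1$ can be replaced by smallness in $C^\alpha$ if and only if $\alpha>1/2$. No choice of the period or of the gains moves this threshold. In particular, the basin of attraction of the pole contains no uniform neighborhood of it, even among smooth profiles.

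Three questions are not settled here. Does local stabilization hold in $H^s$ for $1/2<s\le3/4$? Our restriction comes from the embedding in $\cK_r$, which loses regularity at the ends of $I$. Does Theorem~\ref{T2} hold without the symmetry of $M^\sharp$? Can the profiles satisfying \eqref{bad} fill an open subset of $H^1$? The last question is related to the stability of the invariant solutions, raised in \cite{BPR}.

\appendix

\section{Proof of Proposition~\ref{P:space}}\label{a:space}

\step{First step} We prove the embeddings; we may assume $\alpha,s\le1$. Let $N\ge2$. The quantity $(\sum_{1\le k\le N}|f_k|^2)^{1/2}$ is the supremum of $|\int f'p|$ over $p\in\cP_{N-1}$ with $\|p\|_{L^2}=1$.

Let $\|f\|_{C^\alpha}\le1$, and let $g$ be the piecewise affine interpolant of $f$ at the points $-1+2j/N$. Then $|g'|\lesssim N^{1-\alpha}$ and $|f-g|\lesssim\min(1/N,1-|\omega|)^\alpha$. Legendre's equation gives $\int(1-\omega^2)|p'|^2\le N^2$, so
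$$\Big|\int f'p\Big|\le\|g'\|_{L^2}+N\Big(\int\frac{|f-g|^2}{1-\omega^2}\Big)^{1/2}\lesssim N^{1-\alpha}\sqrt{\log N}.$$
If instead $\|f\|_{H^s}\le1$ with $s>1/2$, then $|\int f'p|\lesssim\|p\|_{H^{1-s}}\lesssim N^{2(1-s)}$, by Markov's inequality $\|p'\|_{L^2}\lesssim N^2$ and interpolation. Summing over dyadic $N$ gives both embeddings.

\step{Second step} We prove that $c_{klm}=0$ unless $l\le k+m$, and that
\begin{equation}\label{cklm}
|c_{klm}|\lesssim[k]^{-1}\sum_{\pm,\pm}[k\pm l\pm m]^{-3/2}.
\end{equation}
We have $c_{klm}=\int q_kp_{l-1}p_{m-1}$ for $l,m\ge1$, and $c_{klm}=0$ otherwise. For $k\le1$ these numbers are bounded and vanish if $|l-m|>k$. Let $k\ge2$.

Put $A_n=4^{-n}\binom{2n}n$ for $n\ge0$, $A_n=0$ for $n<0$, and $D_n=2/((2n+1)A_n)$. Adams' formula \cite{Adams} states that $\int P_iP_jP_h=D_gA_{g-i}A_{g-j}A_{g-h}$ if $i+j+h=2g$ is even, and that the integral is zero otherwise. Define $a,b,c$ by $k=b+c$, $l=a+c$, $m=a+b$, and put $g=a+b+c-1$. By \eqref{qk}, $c_{klm}$ vanishes unless $a,b,c$ are non negative integers, and then
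$$|c_{klm}|\lesssim\frac{\sqrt{klm}}k\,\big|D_gA_{a-1}A_bA_c-D_{g-1}A_aA_{b-1}A_{c-1}\big| .$$
Both $A_n$ and $D_n$ are $O([n]^{-1/2})$, with first differences $O([n]^{-3/2})$. With $\kappa=\min([a],[b],[c])$, the last factor is thus $O(\kappa^{-1}([a][b][c][g])^{-1/2})$. Ordering $a,b,c$ shows that $\kappa\,klm\lesssim[a][b][c][g]$. Hence $|c_{klm}|\lesssim k^{-1}\kappa^{-3/2}$, which is \eqref{cklm}.

\step{Third step} By duality, \eqref{abs} amounts to a bound on
$$\sum_{k,l,m}|c_{klm}|\,[k]^r[l]^r[m]^{-r}x_ky_lw_m$$
for non negative unit vectors $x,y,w$ of $\ell^2$. When $l\le k+m$, treating $k\le m$ and $k>m$ separately and using $2r<1$, we find
$$[k]^{r-1}[l]^r[m]^{-r}\lesssim[k]^{r-1}+[m]^{r-1}.$$
If one index is fixed, $[k\pm l\pm m]^{-3/2}$ is a uniformly bounded kernel on $\ell^2$ in the other two. The sum is therefore at most a constant times $\sum_k[k]^{r-1}(x_k+w_k)$, which is bounded since $r<1/2$.\fin

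\section{Proof of Lemma~\ref{L:time}}\label{a:time}

It is enough to treat functions of type I or II with cost $1$. For the integral in (ii), this reduction uses $\int f\dot g=\sum_i\int f_i\dot g=\sum_{i,j}\int f_i\dot g_j$, which follows from uniform convergence and an integration by parts. A function of type II with cost $1$ has a \emph{scale} $\tau>0$, defined by $\|f\|_{L^2}=\tau^{1/2}$ and $\|\dot f\|_{L^2}=\tau^{-1/2}$.

(i) Both types have limits, and the bound is clear for type I. For type II, apply to the real and imaginary parts the inequality $({\rm osc}_Jf)^2\le4\int_J|f\dot f|$, valid for real $f$ on any interval $J$.

(ii) If $g$ has type I, then $\|f\dot g\|_{L^1}\lesssim1$. The same holds if both have type II and the scale of $f$ is at most that of $g$. So at least one of $\int f\dot g$ and $\int g\dot f$ has type I and bounded cost. Their sum is $fg-f(0)g(0)$, and it remains to bound $fg$.

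A product of two functions of type I has type I. A product of two functions of type II, of scales $\tau\le\tau'$, is $O(\tau^{1/2})$ in $L^2$ with derivative $O(\tau^{-1/2})$ in $L^2$. Finally, let $f$ have type II and scale $\tau$, and let $g$ have type I. Put $h(t)=\int_0^te^{-(t-s)/\tau}\dot g(s)ds$. Then
$$\|h\|_{L^\infty}\le1,\qquad\|h\|_{L^2}\le\tau^{1/2},\qquad\|\dot h\|_{L^1}\le2,\qquad\|\dot g-\dot h\|_{L^2}\le\tau^{-1/2}.$$
So $fh$ has type I and $f(g-h)$ has type II, both with bounded cost.

(iii) Write $\Delta u_n=u_{n+1}-u_n$ and $\varphi_n=f(t_n)$. We use linearity. If $f=0$, then $y=-u$, $\|u\|_{\ell^2}\le\lambda^{-1/2}\|b\|_{\ell^2}$ and $\|\Delta u\|_{\ell^2}\le2\lambda^{1/2}\|b\|_{\ell^2}$, which gives the result. If $b=0$, then
$$\Delta u=\lambda y,\qquad y_{n+1}=(1-\lambda)y_n+\Delta\varphi_n,\qquad y_0=\varphi_0.$$
For $f$ of type I, this gives $\|\Delta u\|_{\ell^1}\le1$ and $\|y\|_{\ell^2}\le\lambda^{-1/2}$. For $f$ of type II, we have $\|\varphi\|_{\ell^2}^2\lesssim1+\tau$ and $\|\Delta\varphi\|_{\ell^2}^2\lesssim\min(1,1/\tau)$. The sequence $u$ is the convolution of $\varphi$ with a probability sequence, and $\varphi_0=0$. Hence
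$$\|u\|_{\ell^2}\|\Delta u\|_{\ell^2}+\lambda\|y\|_{\ell^2}^2=(\|u\|_{\ell^2}+\|y\|_{\ell^2})\|\Delta u\|_{\ell^2}\le3\|\varphi\|_{\ell^2}\|\Delta\varphi\|_{\ell^2}\lesssim1 .$$
\fin

\section{Proof of Proposition~\ref{P:lin}}\label{a:lin}

We use the prolate spheroidal functions $\psi_n$ of bandwidth $c=T/2$. The following facts are classical \cite{SP,Widom} and are collected in \cite[\S\S1--2]{BK}. The $\psi_n$ form a real orthonormal basis of $L^2(I)$. They are the eigenfunctions of $-\partial(1-\omega^2)\partial+c^2\omega^2$, and the $n$-th eigenvalue lies between $n(n+1)$ and $n(n+1)+c^2$. Moreover
$$\int_Ie^{-icx\omega}\psi_n(x)dx=(-i)^n\gamma_n\psi_n(\omega),\qquad\frac c{2\pi}\gamma_n^2\sim\Big(\frac{ec}{4n+2}\Big)^{2n+1},$$
where $\gamma_n$ is positive and decreasing. In particular $\gamma_{n+1}\lesssim\gamma_n/[n]$, so for every integer $a\ge1$,
\begin{equation}\label{gap}
\gamma_{n+m}\le C_a[n+m]^{-a}\gamma_n\qquad\text{if }m\ge a .
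\end{equation}

\step{First step} We describe the period map. Let $S(t,\tau)$ be the propagator of $\dot y=-K(t)y$ on $H$. The operators $K(t)$ are self-adjoint and non negative, and $K(2T-t)=K(t)$. Hence $S(2T,\tau)^*=S(2T-\tau,0)$, and
$$A:=1-S(2T,0)=1-S(T,0)^*S(T,0)$$
satisfies $0\le A\le1$. Put
$$\Omega_y(t)=K_p\langle S(t,0)y,\phi(t)\rangle,\qquad U_y(t)=y-S(t,0)y=\int_0^t\Omega_y\phi .$$
Differentiating $\|S(t,0)y\|^2$, we get
\begin{equation}\label{energy}
\frac2{K_p}\int_0^T|\Omega_y|^2=\|A^{1/2}y\|^2,\qquad\frac2{K_p}\int_0^{2T}|\Omega_y|^2=\langle(2A-A^2)y,y\rangle\le2\|A^{1/2}y\|^2 .
\end{equation}
The identity $\Omega_y+K_p\langle U_y,\phi\rangle=K_p\langle y,\phi\rangle$ is a Volterra equation with bounded kernel. So $\Omega_y$ and $\langle y,\phi\rangle$ have comparable norms in $L^2(0,T)$. Setting $t=c(1+x)$ and expanding in the $\psi_n(x)$, we obtain
\begin{equation}\label{form}
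\|A^{1/2}y\|^2\asymp\sum_n\gamma_n^2|\langle y,\xi_n\rangle|^2,\qquad\xi_n=e^{-ic\omega}\psi_n .
\end{equation}
The operator $A$ is compact. It is injective because the $\phi(t)$ span a dense subspace of $H$. Let $(v_j)_{j\ge0}$ be an orthonormal basis of eigenvectors, with eigenvalues $1\ge\lambda_0\ge\lambda_1\ge\dots>0$.

\step{Second step} We prove that the matrix $(\langle q_k,v_j\rangle)$ is almost diagonal. For increasing sequences of finite dimensional subspaces of $H$, write $F\prec F'$ if, for every $a$,
$${\rm dist}(f,F'_{n+m})\le C_a[m]^{-a}\|f\|\qquad\text{for all }n,m\ge0,\ f\in F_n .$$
This relation is transitive, and for each $a$ it only needs to be checked for large $m$. Write $F\sim F'$ when it holds in both directions. Let $\Psi_n$, $\Xi_n$ and $\cE_n$ be the spans of the $\psi_j$, $\xi_j$ and $v_j$ with $j\le n$.

Put $\beta_{nk}=\int\psi_np_k$. Multiplication by $\omega^2$ only couples $p_k$ to $p_k$ and $p_{k\pm2}$. The differential equation of $\psi_n$ thus gives
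$$|k-n|\,(k+n+1)\,|\beta_{nk}|\le4c^2\max_{|k'-k|\le2}|\beta_{nk'}| .$$
Iterating $a$ times, $|\beta_{nk}|\le C_a[k+n]^{-a}$ when $|k-n|\ge4a$. Since $\|p_k\|\lesssim[k]^2$, it follows that $\|\psi_n\|\lesssim[n]^2$. Expanding an element $f$ of $\Psi_n$ in the $p_k$, we get ${\rm dist}(f,\cP_{n+m})\le C_a[n+m]^{4-a}\|f\|$ for $a\ge4$ and $m\ge4a$. The two bases can be exchanged in this argument, so $\Psi\sim\cP$.

Multiplication by $e^{-ic\omega}$ is an isomorphism of $H$, whence $\Xi\sim e^{-ic\omega}\cP$. Approximating $e^{\pm ic\omega}$ in $C^1$ by Taylor polynomials gives $e^{-ic\omega}\cP\sim\cP$. Thus $\Xi\sim\cP$.

Now let $\Pi_n$ be the orthogonal projection of $H$ onto $\Xi_n$. The $\xi_j$ are orthonormal in $L^2$ and $\|\xi_j\|\lesssim[j]^2$. Therefore \eqref{form} and \eqref{gap} imply
$$\gamma_n\|\Pi_ny\|\lesssim\|A^{1/2}y\|\quad(y\in H),\qquad\|A^{1/2}y\|\lesssim[n]^2\gamma_n\|y\|\quad(y\perp\Xi_{n-1}).$$
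By the min-max principle,
\begin{equation}\label{minmax}
\gamma_n\lesssim\lambda_n^{1/2}\lesssim[n]^2\gamma_n .
\end{equation}
Suppose either $f\in\Xi_n$ and $y\perp\cE_{n+m}$, or $f\in\cE_n$ and $y\perp\Xi_{n+m}$. In both cases
$$|\langle f,y\rangle|\lesssim\gamma_n^{-1}\|f\|\,\|A^{1/2}y\|\lesssim[n+m]^2\frac{\gamma_{n+m}}{\gamma_n}\|f\|\,\|y\| .$$
With \eqref{gap}, this proves $\cE\sim\Xi\sim\cP$. The claim follows because $q_k\in\cP_k$, $q_k\perp\cP_{k-3}$, $v_j\in\cE_j$ and $v_j\perp\cE_{j-1}$.

As $\Gamma^{-1}$ is almost diagonal, both changes of basis between $(q_k)$ and $(v_j)$ are almost diagonal. Writing $f=\sum f^jv_j$, we conclude that
\begin{equation}\label{equiv}
\|f\|_\XX^2\asymp\sum_j[j]^{-2r}\|f^j\|_\cV^2 .
\end{equation}

\step{Third step} We bound the motion inside one period. Let $N\ge1$, and let $y\in H$ be orthogonal to the $v_j$ with $[j]<N$. We claim that
\begin{equation}\label{exc}
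\|Ay\|+\|U_y\|_{L^2(0,2T;H)}\lesssim N^{-1}\|A^{1/2}y\| .
\end{equation}
Assume $\|A^{1/2}y\|=1$. By \eqref{minmax}, $\|Ay\|\lesssim N^2\gamma_{N-1}\lesssim1/N$. For $t\in[0,T]$ put $h(t)=\Omega_y(t)+\Omega_y(2T-t)$, so that $Ay=\int_0^Th\phi$. The coefficients $h_n$ of $x\mapsto h(c(1+x))$ in the basis $(\psi_n)$ satisfy
$$\sum|h_n|^2\lesssim1,\qquad\sum\gamma_n^2|h_n|^2\lesssim\|Ay\|_{L^2}^2\lesssim N^4\gamma_{N-1}^2 .$$
Use the first bound for $n>N/2$, and the second one with \eqref{gap} for $n\le N/2$. This gives $\sum[n]^{-2}|h_n|^2\lesssim N^{-2}$. The differential equation of the $\psi_n$ shows that the coefficients of any $g\in H^1$ satisfy $\sum[n]^2|g_n|^2\lesssim\|g\|_{H^1}^2$. Hence $|\int_0^Thg|\lesssim N^{-1}\|g\|_{H^1(0,T)}$.

Apply this to $g(t)=\langle\phi(t),\int_0^t\varphi\rangle$, with $\varphi\in L^2(0,T;H)$ arbitrary. By duality,
$$w(t):=\int_t^Th\phi=U_y(2T-t)-U_y(t)$$
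is $O(1/N)$ in $L^2(0,T;H)$. Finally $\Omega_y(t)-\Omega_y(2T-t)=K_p\langle w(t),\phi(t)\rangle$, so
$$2U_y(t)=Ay-w(t)+\int_0^tK(\tau)w(\tau)d\tau,\qquad0\le t\le T .$$
These two formulas prove \eqref{exc}.

\step{Fourth step} We conclude. By density, we may assume that only finitely many $f^j$ are non zero. Put $y_n=f(t_n)-u(t_n)$ and, for $0\le t\le2T$,
$$d_n(t)=\langle f(t_n+t)-f(t_n),\phi(t)\rangle,\qquad D_n(t)=K_p\int_0^td_n(\tau)S(t,\tau)\phi(\tau)d\tau .$$
Lemma~\ref{L:time}(i) gives $\sum_n\|d_n\|_{L^2}^2\lesssim\|f\|_\XX^2$, and Duhamel's formula gives
$$u(t_n+t)=u(t_n)+U_{y_n}(t)+D_n(t).$$
For $v\in H$ we have $\langle D_n(2T),v\rangle=\int_0^{2T}d_n(\tau)\overline{\Omega_v(2T-\tau)}d\tau$. By \eqref{energy}, $D_n(2T)=A^{1/2}b_n$ for some $b_n\in H$ with $\sum_n\|b_n\|^2\lesssim\|f\|_\XX^2$. Therefore
$$u^j(t_{n+1})=u^j(t_n)+\lambda_jy_n^j+\sqrt{\lambda_j}\,b_n^j .$$

Let $\hat u$ be the piecewise affine interpolant of $u$ at the times $t_n$. For $N=1,2,4,\dots$, let $y_n^{(N)}$ be the component of $y_n$ on the $v_j$ with $N\le[j]<2N$. Lemma~\ref{L:time}(iii) and \eqref{equiv} yield
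\begin{equation}\label{blocks}
\|\hat u\|_\XX\lesssim\|f\|_\XX,\qquad\sum_n\|A^{1/2}y_n^{(N)}\|^2\lesssim N^{2r}\|f\|_\XX^2 .
\end{equation}
The remainder is $u-\hat u=\rho_0+\sum_N\rho_N$, where
$$\rho_0(t_n+t)=D_n(t)-\frac t{2T}D_n(2T),\qquad\rho_N(t_n+t)=U_{y_n^{(N)}}(t)-\frac t{2T}Ay_n^{(N)} .$$
These functions are continuous and vanish at every $t_n$. Both $\rho_0$ and $\dot\rho_0$ are $O(\|f\|_\XX)$ in $L^2(0,\infty;H)$. In the same space, \eqref{energy}, \eqref{exc} and \eqref{blocks} give
$$\|\rho_N\|_{L^2}\lesssim N^{r-1}\|f\|_\XX,\qquad\|\dot\rho_N\|_{L^2}\lesssim N^r\|f\|_\XX .$$
Each coordinate of such a function $\rho$ has type II, so $\|\rho\|_\XX^2\lesssim\|\rho\|_{L^2}\|\dot\rho\|_{L^2}$ by the Cauchy--Schwarz inequality. Since $r<1/2$, summing over dyadic $N$ gives
$$\|u\|_\XX\lesssim\Big(1+\sum_NN^{r-1/2}\Big)\|f\|_\XX\lesssim\|f\|_\XX .$$

Finally, $f^j-u^j$ has a limit at infinity, and this limit is $0$ because $(y_n^j)_n\in\ell^2$. By dominated convergence, $f(t)-u(t)\to0$ in $\cK_r$.\fin

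\end{document}
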